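# Sharpness and Noise Tolerance in the Modular Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The modular norm was designed so that the sharpness of a loss, meaning the Lipschitz constant of its gradient, stays bounded as a network grows. Existing theory gives sufficient conditions for particular architectures. We give a necessary and sufficient condition for a Lipschitz loss to be uniformly close to one of bounded sharpness: it must tolerate weight noise of small matrix variance. The least achievable sharpness is the logarithm of the reciprocal of the tolerated noise level. This holds with no dependence on dimension, up to a factor depending on the accuracy and constant changes in radius and accuracy.

The main step is a nonlinear counterpart of the noncommutative Grothendieck inequality. At each point, the Taylor remainder of any function that is smooth in the modular norm is controlled by a layerwise Kronecker-sum Euclidean seminorm, with an optimal logarithmic modulus.

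As an application, we determine up to absolute constants the least per-example sharpness in the position embeddings needed to fit any labelled set of token sequences under square error. The minimum is over all architectures with additive position embeddings and bounded token embeddings. It equals one plus the logarithm of the dataset's classical adversary bound. In particular, detecting one token among $\ell$ requires sharpness $\Theta(\log \ell)$, whatever the width and depth.

## 1 Introduction

Large et al. [1] propose a recipe for scalable training. One finds a norm in which the loss is smooth with a constant that does not depend on the size of the network, and then measures updates in that norm. Their modular norm comes with a calculus for bounding this constant. The calculus gives depth-independent bounds for residual networks and context-independent bounds for attention with bounded logits. For pointwise nonlinearities, width independence rests on a heuristic [1, Appendix C.3].

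A calculus of upper bounds cannot say when the recipe is feasible. If a bound grows with scale, the fault could lie with the calculus, the architecture or the task. Telling these apart requires knowing what bounded sharpness implies about an arbitrary loss.

We prove three results, all with constants independent of the number and shapes of the layers.

1. **Smoothness forces structure (Theorem 1).** Let a function be $\lambda$-smooth on a ball of radius two. At the centre, random perturbations of norm at most one and matrix standard deviation $\sigma$ have expected Taylor remainder $O(\lambda/\log(e/\sigma))$. By duality, the function carries its own layerwise Kronecker factors and its own allocation of mass. The logarithm is optimal.

2. **This structure is the only obstruction (Theorem 2).** A 1-Lipschitz loss that tolerates noise of level $\sigma$ to accuracy $\varepsilon$ throughout the ball of radius two is, on the unit ball, within $3\varepsilon$ of an $O(\varepsilon^{-1}\log(e/\sigma))$-smooth function.

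3. **Context has a price set by the task (Theorem 3).** For sequence models with additive position embeddings and square error, we find the optimal per-example sharpness for every dataset. It can be bounded when information is addressed by position. It grows like $\log\ell$ when one token must be found by its content.

### 1.1 Related work

**Metrization.** Xu, Li and Lu [2] bound smoothness in a family of operator norms. Their bound grows like the square root of the width in the RMS geometry and is width-free in some others. Wong et al. [3] give depth-independent bounds. Like those of [1], these are sufficient conditions for specified networks.

**Factorization.** For a quadratic function, the noncommutative Grothendieck inequality of Pisier [5] and Haagerup [6] turns spectral-norm smoothness into a Euclidean bound of Kronecker-sum form. Theorem 1 treats every function with a Lipschitz gradient. Our use of spectral truncation and a self-improving inequality is in the spirit of those proofs. Xie et al. [4] study smoothness under one fixed structured preconditioner, which is a stronger assumption than spectral-norm smoothness. Our factors need no extra assumption, but may vary from point to point.

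**Obstruction.** Wells [7] and Hájek [8] showed that smooth functions on $c_0$ are very rigid. Choi, Hájek and Lee [9] prove weak continuity results for uniformly differentiable functions on spaces modelled on $\ell_\infty$. These qualitative, commutative results are the closest ancestors of Theorem 1 that we know. Logarithmic lower bounds are known for soft maxima and for convex smoothings of the maximum [10, 11]. Hahn and Rofin [12] relate input sensitivity to Euclidean sharpness in transformers. Our lower bounds assume neither convexity nor attention.

**Interpolation.** Our upper bounds use Kryštof's normed-space version of Ilmanen's insertion lemma [13], whose short argument we include. The adversary bound is due to Laplante and Magniez [14]; see also [15]. The hybrid-sequence step in Theorem 3 follows an idea of Kulkarni and Tal [16].

## 2 Noise in Normed Spaces

Throughout, $C$ and $c$ denote positive absolute constants that may change between uses. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_q$ for the Schatten $q$-norm. As in [1], $\diamond$ denotes contraction.

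### 2.1 One matrix for the whole network

The modular norm is a maximum of scaled norms of atoms. A Linear atom contributes the spectral norm of one matrix. A Conv2D atom contributes one matrix per kernel position, and an Embed atom contributes one single-column matrix per embedding vector. Absorb the scale factors into the weights and place all these matrices along a diagonal. The modular norm is then the spectral norm of the resulting block-diagonal matrix.

So let $\mathcal W$ be the space of real block-diagonal matrices with any fixed list of rectangular block shapes. Its dual norm is $\|\cdot\|_1$. Let $\mathbb B_r$ be its closed ball of radius $r$. Other regions of weight space are handled by translating and rescaling.

We call $F$ **$\lambda$-smooth** on a convex set if $\|\nabla F(w)-\nabla F(w')\|_1\le\lambda\|w-w'\|$ there. This is the conclusion of [1, Proposition 5(ii)]. The Taylor remainder
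$$R_F(w,h):=F(w+h)-F(w)-\nabla F(w)\diamond h$$
then satisfies $|R_F(w,h)|\le\frac\lambda2\|h\|^2$.

### 2.2 How loud is a perturbation?

All random matrices below take finitely many values. They need not have mean zero.

**Definition 1 (Noise level).** The noise level of a random matrix $h$ is
$$v(h):=\max\big(\|\mathbb E\,h^\top h\|,\ \|\mathbb E\,hh^\top\|\big)^{1/2}.$$

Since $\|\mathbb E\,h^\top h\|=\max_{|u|=1}\mathbb E|hu|^2$, the noise level is a seminorm. The singular value decomposition of a fixed matrix $g$ gives
$$\mathbb E|g\diamond h|\le\|g\|_1\,v(h). \tag{2.1}$$

A perturbation can have unit norm and still be quiet. If $\|h\|\le1$ and each block is nonzero with probability at most $\delta$, then $v(h)\le\sqrt\delta$, whatever the correlations between blocks. Adding one to a random diagonal entry of a $d\times d$ layer has noise level $d^{-1/2}$.

**Definition 2 (Factors).** A pair of factors consists of positive semidefinite block-diagonal matrices $A,B$ with $\operatorname{tr}A+\operatorname{tr}B=1$. It defines the Euclidean seminorm
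$$|h|_{A,B}^2:=\operatorname{tr}(Ahh^\top)+\operatorname{tr}(Bh^\top h)\le\|h\|^2 .$$

On block $k$, this is the quadratic form of the Kronecker sum $A_k\otimes I+I\otimes B_k$. The numbers $\operatorname{tr}A_k+\operatorname{tr}B_k$ sum to one, and we call them the *masses* of the blocks.

## 3 Characterizing Sharpness

### 3.1 Smooth losses tolerate noise

**Theorem 1 (Nonlinear Grothendieck inequality).** *Let $F$ be $\lambda$-smooth on $w+\mathbb B_2$.*

*(a) Every random $h\in\mathbb B_1$ satisfies*
$$\mathbb E\,|R_F(w,h)|\le\frac{C\lambda}{\log(e/v(h))}.$$

*(b) There are factors $A,B$, depending on $F$ and $w$, such that*
$$|R_F(w,h)|\le\frac{C\lambda}{\log(e/|h|_{A,B})}\qquad\text{for all }h\in\mathbb B_1 .$$

*Here $1/\log(e/0)$ means zero. Among dimension-free bounds, both are optimal up to the value of $C$.*

In words: only perturbations that a certain Euclidean seminorm can see have a substantial nonlinear effect. For example, any edit of norm at most one to blocks of total mass $\delta$ has remainder $O(\lambda/\log(e/\delta))$. In [1, Proposition 3], a user assigns masses, and these apportion the linearized change in the output. Theorem 1 shows that smoothness alone produces masses that control the nonlinear change.

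For quadratic $F$, the noncommutative Grothendieck inequality gives the stronger bound $C\lambda|h|_{A,B}^2$. One cannot obtain Theorem 1 by applying it to the Hessians between $w$ and $w+h$, because the resulting factors would depend on $h$.

Our proof takes many independent copies of $h$ and projects out the subspaces where they pile up. The projected copies behave like disjoint coordinates, which a random walk handles. The cost of projecting is two instances of the original problem, each in a ball of $2/3$ the radius. Since $2\cdot(2/3)^2<1$, the recursion closes.

### 3.2 Tolerant losses can be smoothed

A tiny ripple can destroy smoothness without affecting noise tolerance. A converse must therefore allow a small change to the loss.

**Definition 3 (Sharpness and fragility at accuracy $\varepsilon$).** Let $\mathcal L$ be a function on $\mathbb B_r$.

- $\mathsf{sharp}_r(\varepsilon)$ is the infimum of those $\lambda$ for which some $\lambda$-smooth function on $\mathbb B_r$ is uniformly within $\varepsilon$ of $\mathcal L$.
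- $\mathcal L$ *tolerates* the level $\sigma$ if $\mathbb E|\mathcal L(w+h)-\mathcal L(w)|\le\varepsilon$ for all $w\in\mathbb B_r$ and all random $h$ with $w+h\in\mathbb B_r$ and $v(h)\le\sigma$.
- $\mathsf{frag}_r(\varepsilon)$ is the infimum of $\log(e/\sigma)$ over tolerated levels $\sigma\in(0,1]$.

**Theorem 2 (Sharpness is fragility).** *If $\mathcal L$ is 1-Lipschitz on $\mathbb B_2$ and $0<\varepsilon\le\frac14$, then*
$$\mathsf{frag}_1(3\varepsilon)\le\frac C\varepsilon\big(1+\mathsf{sharp}_2(\varepsilon)\big)
\qquad\text{and}\qquad
\mathsf{sharp}_1(3\varepsilon)\le\frac C\varepsilon\,\mathsf{frag}_2(\varepsilon).$$

In words: along any family of growing networks with 1-Lipschitz losses, a bound on either quantity gives a bound on the other, on half the ball and at three times the error. Fragility involves no derivatives, so the test applies to ReLU networks too.

To illustrate, consider a module tree of Linear and Embed atoms of positive mass, together with arbitrary bonds. Let each atom be broadcast over at most $\ell$ positions, measured by the maximum over positions of the RMS norm. Call the network *well-normed on a ball* if, for all weights in that ball:

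- every atom and bond is Lipschitz in its input, with its declared sensitivity;
- Linear inputs have RMS norm at most one, and Embed inputs are one-hot;
- the error measure is 1-Lipschitz in the network's output.

**Corollary 1 (Width, depth and context).** *Suppose the network is well-normed on $w_0+\mathbb B_{2r}$, and let $\mathcal L$ be its average loss. For $0<\varepsilon\le\frac14$, the rescaled loss $z\mapsto\mathcal L(w_0+rz)/r$ has*
$$\mathsf{sharp}_1(3\varepsilon)\le\frac C\varepsilon\log\frac{e\sqrt\ell}{\varepsilon}.$$

Width and depth do not appear, but the context length does. The next section shows that such a dependence can be forced by the task.

## 4 The Price of Context

Let $\mathcal D$ be a set of length-$\ell$ sequences over a finite vocabulary. Each $x\in\mathcal D$ has a label $t(x)\in\{1,\dots,d_{\rm out}\}$, and at least two labels occur.

**Definition 4 (Sequence model).** A sequence model consists of token embeddings $\tau(a)\in\mathbb R^d$ with $|\tau(a)|\le1$, position embeddings $\pi\in(\mathbb R^d)^\ell$, and an arbitrary function $N:(\mathbb R^d)^\ell\to\mathbb R^{d_{\rm out}}$. The width $d$ is arbitrary. Write $\tau(x)=(\tau(x_i))_{i\le \ell}$. After perturbing the position embeddings by $h$, the loss on example $x$ is
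$$\mathcal L_x(h):=\operatorname{err}\big(N(\tau(x)+\pi+h),\,t(x)\big).$$
Perturbations carry the Embed norm $\|h\|=\max_i|h_i|$. The model *fits* $\mathcal D$ if $\mathcal L_x(0)\le\frac1{10}$ for every $x$. Its *sharpness* is the least $\lambda$ such that every $\mathcal L_x$ is $\lambda$-smooth on $\mathbb B_4$.

The error is either cross-entropy or the square error $\frac12\|y-\sqrt{d_{\rm out}}\,\mathbf 1_t\|_{\rm RMS}^2$ of [1], where $\mathbf 1_t$ is the $t$th basis vector.

**Definition 5 (Classical adversary bound [14]).** Minimizing over choices of one probability distribution $p_x$ on positions for each example, set
$$\operatorname{Adv}(\mathcal D):=\min_{p}\ \max_{t(x)\ne t(y)}\ \Big(\sum_{i:\,x_i\ne y_i}\min\big(p_x(i),p_y(i)\big)\Big)^{-1}.$$

This number lies in $[1,\ell]$ and can be computed by linear programming. One may read $p_x$ as an attention pattern: differently labelled examples must share some attention on positions where they differ.

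**Theorem 3 (Optimal sharpness of a dataset).**

*(a) For either error, every sequence model that fits $\mathcal D$ has sharpness at least $c\,(1+\log\operatorname{Adv}(\mathcal D))$.*

*(b) For square error, some sequence model has zero loss on $\mathcal D$ and sharpness at most $C(1+\log\operatorname{Adv}(\mathcal D))$. Its body $N$ is $C$-Lipschitz into the RMS norm.*

Changing the norm does not evade part (a). Suppose that another norm on the full weight space satisfies $\|h\|'\le s\|h\|$ on position perturbations. If the per-example losses are $\lambda'$-smooth in that norm over the same region, then $\lambda's^2\ge c(1+\log\operatorname{Adv}(\mathcal D))$. For the GPT of [1] with total block mass $m$, the modular norm has $s=m+2$ at every width, depth and context length.

| Task | $\operatorname{Adv}$ | Optimal sharpness (square error) |
|---|---|---|
| The label depends on the last $k$ tokens | $\le k$ | $O(1+\log k)$ |
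| Differently labelled sequences differ in at least $\delta\ell$ places | $\le1/\delta$ | $O(\log(e/\delta))$ |
| The first token names the position holding the label | $\le2$ | $\Theta(1)$ |
| Tell a blank sequence from one with a single marker | $\ell$ | $\Theta(1+\log\ell)$ |

For the upper bounds on $\operatorname{Adv}$, take $p_x$ uniform on the relevant positions. For the lower bound in the last row, the blank sequence gives some position probability at most $1/\ell$.

For a total Boolean function, $\operatorname{Adv}$ equals the fractional block sensitivity [15, Theorem 2]. This lies between $D^{1/3}$ and $D$, where $D$ is the decision tree depth [15, 17]. The optimal sharpness is therefore $\Theta(1+\log D)$.

The model in part (b) depends on the dataset. For retrieval, an explicit bond also achieves logarithmic sharpness with bounded sensitivity.

**Proposition 1 (Hard attention at logarithmic sharpness).** *Let $\ell\ge2$ and $0<\Delta\le1$. There is a bond taking scores $s\in\mathbb R^\ell$ and values $y_1,\dots,y_\ell$ of norm at most one, with sensitivity $C/\Delta$ and sharpness $C\Delta^{-2}\log\ell$ in the max-over-positions norm. It returns exactly the mean of the top-scoring values whenever all other scores are at least $\Delta$ below the top.*

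## 5 Discussion: Limitations and Future Work

**Regions and trajectories.** Our lower bounds concern Lipschitz gradients throughout a ball. In Theorem 3 they concern individual examples, as any bound valid for all data distributions must. This is the kind of guarantee that the modular calculus provides. We do not show that a tuned learning rate must shrink along an actual training run. We also make no claim about the one-sided descent inequality alone.

**Efficiency.** The smooth functions in Theorems 2 and 3 are defined by a supremum. We give no efficient way to evaluate them in general.

**Constants.** The constant in Theorem 1 is large, so these results describe scaling rather than numerical step sizes. Each direction of Theorem 2 costs a factor $1/\varepsilon$. We have not determined the best joint dependence on accuracy and noise level.

## Appendix A: Tools

We use two published inequalities.

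- **Uniform smoothness [18].** For $q\ge2$, we have $\|X+Y\|_q^2+\|X-Y\|_q^2\le2\|X\|_q^2+2(q-1)\|Y\|_q^2$.
- **Three lines [19].** Let $f$ be a bounded analytic matrix function on $0\le\operatorname{Re}s\le1$. Suppose $\|f\|_1\le1$ on the left edge and $\|f\|_2\le M$ on the right edge. Then $\|f(\theta)\|_p\le M^\theta$ for $0<\theta<1$ and $1/p=1-\theta/2$.

**Lemma 1 (Duality).** *Let $E\subset\mathcal W$ be compact. If every random $h\in E$ has $v(h)\ge\sigma$, then some factors satisfy $|h|_{A,B}\ge\sigma$ for all $h\in E$.*

*Proof.* We may assume $E$ is nonempty. We have $v(h)^2=\max_{A,B}\mathbb E|h|_{A,B}^2$. Apply the minimax theorem to the set of factors and the convex hull of $\{(hh^\top,h^\top h):h\in E\}$. Both sets are compact and convex, and the pairing is bilinear. ∎

**Lemma 2 (Cutoff).** *There is a map $\Phi:\mathcal W\to\mathbb B_{3/2}$, equal to the identity on $\mathbb B_1$, whose first two derivatives have norm at most $C$. Consequently, a function that is $\lambda$-smooth on $\mathbb B_2$ agrees on $\mathbb B_1$ with one that is $C\lambda$-smooth on $\mathcal W$.*

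*Proof.* Fix an odd $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(t)=t$ on $[-1,1]$ and $|\varphi|\le3/2$. Let $\Phi$ apply $\varphi$ to the singular values of each block. Then $\Phi(z)$ is the upper right corner of
$$\varphi(Z)=\int\hat\varphi(s)e^{isZ}\,ds,\qquad Z=\begin{pmatrix}0&z\\z^\top&0\end{pmatrix}.$$
By Duhamel's formula, the first two derivatives of $Z\mapsto e^{isZ}$ on symmetric matrices have norms at most $|s|$ and $s^2$. Both are integrable against $|\hat\varphi|$. For the extension, take $F(0)+\nabla F(0)\diamond z+R_F(0,\Phi(z))$. ∎

**Lemma 3 (Second differences).** *If $f$ is locally Lipschitz on $\mathcal W$ and $|f(z+h)+f(z-h)-2f(z)|\le\lambda\|h\|^2$ for all $z,h$, then $f$ is $2\lambda$-smooth. In particular, if $q\ge2$ and a linear map $J$ satisfies $\|Jz\|_q\le\|z\|$, then $\|Jz\|_q^2$ is $4q$-smooth.*

*Proof.* Every mollification of $f$ has Hessian quadratic form bounded in absolute value by $\lambda\|h\|^2$. By polarization, the Hessian has bilinear norm at most $2\lambda$. The mollified gradients are thus $2\lambda$-Lipschitz and locally uniformly bounded. Arzelà–Ascoli lets us pass to the limit. The second claim follows from convexity and uniform smoothness. ∎

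**Lemma 4 (Insertion, after [13]).** *Let $\{f_i^-\}$ and $\{f_j^+\}$ be nonempty families of $\mu$-Lipschitz, $\lambda$-smooth functions on $\mathcal W$, with $f_i^-\le f_j^+$ for all $i,j$. Then some $\mu$-Lipschitz, $2\lambda$-smooth $f$ satisfies $f_i^-\le f\le f_j^+$ for all $i,j$.*

*Proof.* Let $\mathcal C$ consist of the $\mu$-Lipschitz functions $g$ that lie below every $f_j^+$ and satisfy $g(z+h)+g(z-h)-2g(z)\ge-\lambda\|h\|^2$ for all $z,h$. This class contains every $f_i^-$, and its pointwise supremum $f$ belongs to it. For fixed $h$, the function
$$z\mapsto\tfrac12\big(f(z+h)+f(z-h)\big)-\tfrac\lambda2\|h\|^2$$
also belongs to $\mathcal C$, because each $f_j^+$ is $\lambda$-smooth. It therefore lies below $f$. So the second differences of $f$ are bounded on both sides, and Lemma 3 applies. ∎

**Lemma 5 (Splitting).** *Let $B$ be positive definite and block diagonal. Let $M>e$ and $q=2\log M$. For every $h\in\mathcal W$ there is a block-diagonal orthogonal projection $O$ with*
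$$\|h(I-O)\|\le2e\,\|hB^{1/q}\|_q\qquad\text{and}\qquad\operatorname{tr}(BO)\le M^{-2}.$$

*Proof.* Assume $h\ne0$. Duality of norms in $\mathcal W$ gives
$$\kappa:=\min_{h=h_1+h_2}\big(\|h_1\|+M\|h_2B^{1/2}\|_2\big)=\max\big\{g\diamond h:\ \|g\|_1\le1,\ \|gB^{-1/2}\|_2\le M\big\}.$$
For such a $g$, apply three lines to $gB^{-s/2}$ at $\theta=2/q$. This gives $\|gB^{-1/q}\|_{q/(q-1)}\le M^{2/q}=e$. Hölder's inequality then yields $\kappa\le e\|hB^{1/q}\|_q$.

Take a minimizing pair, and let $O$ be the spectral projection of $h_2^\top h_2$ onto $(\kappa^2,\infty)$. Then $\|h(I-O)\|\le2\kappa$ and $\operatorname{tr}(BO)\le\kappa^{-2}\operatorname{tr}(Bh_2^\top h_2)\le M^{-2}$. ∎

## Appendix B: Proofs

### Theorem 1: Nonlinear Grothendieck inequality

We first treat disjoint coordinates, and then show that projecting shrinks the problem.

**Lemma 6 (Disjoint coordinates).** *Let $m=4^k$ with $k\ge1$. Let $G$ be 1-smooth on $(\mathbb R^m,\|\cdot\|_\infty)$, with $G(0)=0$ and $\nabla G(0)=0$. Then $\big|\frac1m\sum_aG(\mathbf 1_a)\big|\le2/k$.*

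*Proof.* Let $\xi$ be the average of $k$ independent uniform vectors in $\{\pm1\}^m$. Add its $k$ increments one at a time. Each has mean zero and norm $1/k$, so $|\mathbb E\,G(\xi)|\le1/(2k)$. The same argument, started at $\mathbf 1_a$ and run on the other coordinates, gives
$$\big|\mathbb E[G(\xi)\mid\xi_a=1]-G(\mathbf 1_a)\big|\le1/(2k).$$
The count $X=\#\{a:\xi_a=1\}$ is binomial with mean $2^k$, and
$$\frac1m\sum_a\mathbb E[G(\xi)\mid\xi_a=1]=\mathbb E\big[G(\xi)\,X/2^k\big].$$
Since $|G(\xi)|\le\frac12$, this differs from $\mathbb E\,G(\xi)$ by at most $\frac12\mathbb E|X/2^k-1|\le\frac122^{-k/2}\le1/k$. Adding the three errors proves the claim. ∎

**Lemma 7 (Shrinking).** *For orthogonal projections $P,Q$ and any matrix $z$, we have $\|PzQ-z/3\|\le\frac23\|z\|$.*

*Proof.* Put $\zeta=e^{2\pi i/3}$, and define the unitaries $U=P+\zeta(I-P)$ and $V=Q+\zeta(I-Q)$. The map $z\mapsto UzV$ multiplies the four corners of $z$ by $1,\zeta,\zeta,\zeta^2$. Hence $3PzQ=z+UzV+U^2zV^2$. ∎

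Now define
$$\omega(\sigma):=\sup\,|\mathbb E\,F(y)-F(x)|.$$
The supremum is over 1-smooth $F$ on $\mathcal W$ with $\nabla F(0)=0$, points $x\in\mathbb B_1$, and random $y\in\mathbb B_1$ with $v(y-x)\le\sigma$. The function $\omega$ is nondecreasing and at most one. We claim that, for $m=4^k$,
$$\omega(\sigma)\le\frac89\,\omega(4m\sigma)+m\sigma+\frac{32}k+\frac4m. \tag{B.1}$$

Fix admissible $F,x,y$. Let $y_1,\dots,y_m$ be independent copies of $y$. Put $h_a=y_a-x$, so that $\|h_a\|\le2$, and define
$$H_a=(h_a^\top h_a)^{1/2},\qquad H_a'=(h_ah_a^\top)^{1/2},\qquad S=\sum_aH_a,\qquad S'=\sum_aH_a'.$$
Let $O$ and $O'$ be the spectral projections of $S$ and $S'$ onto $(4,\infty)$. Set
$$\Pi z:=(I-O')\,z\,(I-O).$$
This is a random linear contraction of $\mathcal W$, and it depends symmetrically on the $y_a$.

**Step 1: the projections are quiet.** Throughout Steps 1 and 2, condition on $y_1$. Let $T$ be the inverse of $S$ on the range of $O$, extended by zero. Then $\|T\|\le\frac14$ and $T=TO$, so
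$$O=TS=TOH_1+T\sum_{a\ge2}H_a .$$
For a fixed unit vector $u$, the vector $H_1u$ is fixed and has length at most two. Also $\mathbb E|H_au|^2=\mathbb E|h_au|^2\le\sigma^2$ for $a\ge2$. Therefore
$$(\mathbb E|Ou|^2)^{1/2}\le\tfrac14\big(2v(O)+m\sigma\big).$$
Maximizing over $u$ gives $v(O)\le m\sigma/2$. Likewise $v(O')\le m\sigma/2$.

Let $z$ be either $x$ or $y_1$, both of which are fixed contractions. Then
$$z-\Pi z=O'z+zO-O'zO,$$
and each of the three terms has noise level at most $m\sigma/2$. Hence $v(\Pi z-z)\le3m\sigma/2$.

**Step 2: projecting is a smaller instance.** Define
$$\widetilde F(t):=\tfrac94R_F\big(\tfrac13z,\tfrac23t\big),\qquad \widetilde y:=\tfrac32\big(\Pi z-\tfrac13z\big).$$
The function $\widetilde F$ is 1-smooth and has zero gradient at the origin. Lemma 7 gives $\widetilde y\in\mathbb B_1$. Since $\widetilde y-z=\frac32(\Pi z-z)$, we have $v(\widetilde y-z)\le4m\sigma$. Moreover,
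$$F(\Pi z)-F(z)=\tfrac49\big(\widetilde F(\widetilde y)-\widetilde F(z)\big)+\nabla F(z/3)\diamond(\Pi z-z).$$
Using (2.1) and $\|\nabla F(z/3)\|_1\le\frac13$, we obtain
$$\big|\mathbb E[F(\Pi z)-F(z)\mid y_1]\big|\le\tfrac49\,\omega(4m\sigma)+\tfrac12m\sigma. \tag{B.2}$$

**Step 3: the projected copies are nearly disjoint.** Fix all the $y_a$. Take unit vectors $u\in\ker O$ and $u'\in\ker O'$. The singular value decomposition and Cauchy–Schwarz give
$$\sum_a|u'^\top h_au|\le\sum_a(u'^\top H_a'u')^{1/2}(u^\top H_au)^{1/2}\le(u'^\top S'u')^{1/2}(u^\top Su)^{1/2}\le4 .$$
Hence $\|\sum_a\xi_a\Pi h_a\|\le4\|\xi\|_\infty$ for all $\xi\in\mathbb R^m$. Apply Lemma 6 to $G(\xi)=\frac1{16}R_F(\Pi x,\sum_a\xi_a\Pi h_a)$. Since $\|\nabla F(\Pi x)\|_1\le1$, this gives
$$\Big|\frac1m\sum_aF(\Pi y_a)-F(\Pi x)\Big|\le\frac{32}k+\frac4m .$$
By symmetry, the same bound holds for $|\mathbb E\,F(\Pi y_1)-\mathbb E\,F(\Pi x)|$. Adding (B.2) for $z=x$ and for $z=y_1$ proves (B.1).

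**Step 4: solving the recursion.** We show by induction that $\omega(4^{-n})\le C_0/n$ for $n\ge1$, where $C_0=22000$. This is trivial for $n<80$. For $n\ge80$, take $k=\lfloor n/20\rfloor-1$. Then $k\ge n/40$ and $n-k-1\ge19n/20$. Both $4^{k-n}$ and $4^{1-k}$ are at most $1/k$. So (B.1) gives
$$\omega(4^{-n})\le\frac89\cdot\frac{20\,C_0}{19\,n}+\frac{34}k\le\frac1n\Big(\frac{160}{171}C_0+1360\Big)\le\frac{C_0}n .$$
By monotonicity, $\omega(\sigma)\le C/\log(e/\sigma)$ for $0<\sigma\le1$.

**Part (a).** Assume $\lambda>0$ and translate $w$ to zero. By Lemma 2, $R_F(0,\cdot)$ agrees on $\mathbb B_1$ with a globally $C\lambda$-smooth function. Apply the bound on $\omega$, with $x=0$, to the two random matrices
$$h\cdot1\{R_F(0,h)>0\}\qquad\text{and}\qquad h\cdot1\{R_F(0,h)<0\}.$$
Each has noise level at most $v(h)$. Adding the two bounds proves (a).

**Part (b).** Let $C_1\ge1$ be the constant in (a). For $j\ge1$, put
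$$E_j=\{h\in\mathbb B_1:|R_F(w,h)|\ge C_1\lambda/j\}.$$
By (a), every random $h\in E_j$ has $v(h)\ge e^{-j}$. Let $(A_j,B_j)$ be the factors supplied by Lemma 1, and set $(A,B)=\sum_j2^{-j}(A_j,B_j)$. Then $|h|_{A,B}\ge e^{-2j}$ on $E_j$.

If $h\in\mathbb B_1$ has remainder $R\ne0$, take $j=\lceil C_1\lambda/|R|\rceil$. Since $|R|\le\lambda/2$, we have $j\le2C_1\lambda/|R|$. Thus
$$\log(e/|h|_{A,B})\le3j\le6C_1\lambda/|R|,$$
which is (b).

**Optimality.** Take $n$ scalar blocks and $q=2+\log n$, so that $\|z\|_q\le e\|z\|$. By Lemma 3, $F(z)=\|z\|_q^2/q$ is $4e^2$-smooth. It has $R_F(0,\mathbf 1_a)=1/q$ for every $a$. A uniformly random $\mathbf 1_a$ has noise level $n^{-1/2}$. For any factors, some $a$ has $|\mathbf 1_a|_{A,B}\le n^{-1/2}$. So both logarithms are attained. ∎

### Theorem 2: Sharpness is fragility

**First inequality.** Let $F$ be $\lambda$-smooth on $\mathbb B_2$ and within $\varepsilon$ of $\mathcal L$. Taylor's bound in unit directions gives $\|\nabla F(0)\|_1\le1+2\varepsilon+\lambda/2$. Replace $F$ by its extension from Lemma 2. Its gradient on $\mathbb B_1$ has norm at most $C(1+\lambda)$.

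Suppose that $w,w+h\in\mathbb B_1$ and $v(h)\le\sigma\le1$. Bound the linear term by (2.1), using $\sigma\le1/\log(e/\sigma)$. Bound the remainder by applying Theorem 1(a) to $F(w+2\,\cdot)$ and $h/2$. This gives
$$\mathbb E|\mathcal L(w+h)-\mathcal L(w)|\le2\varepsilon+\frac{C(1+\lambda)}{\log(e/\sigma)} .$$
The right side equals $3\varepsilon$ when $\log(e/\sigma)=C(1+\lambda)/\varepsilon$.

**Second inequality.** Suppose $\mathcal L$ tolerates the level $\sigma\in(0,1]$ on $\mathbb B_2$ at accuracy $\varepsilon$. Put $M=6/\sigma$ and $q=2\log M$. Fix $w\in\mathbb B_1$ and consider the compact set
$$E=\{h:\ w+h\in\mathbb B_2,\ |\mathcal L(w+h)-\mathcal L(w)|\ge2\varepsilon\}.$$
Every random $h\in E$ has $v(h)>\sigma$, so Lemma 1 supplies factors. Halve each factor, and add a multiple of the identity to make its trace one. We obtain positive definite $A,B$ of unit trace with
$$\operatorname{tr}(Ahh^\top)+\operatorname{tr}(Bh^\top h)\ge\sigma^2/2\qquad\text{for all }h\in E. \tag{B.3}$$
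Define $n_1(h)=\|hB^{1/q}\|_q$ and $n_2(h)=\|A^{1/q}h\|_q$. Both are at most $\|h\|$.

Let $z\in\mathbb B_{3/2}$ and $h=z-w$, so that $\|h\|\le5/2$. Apply Lemma 5 to $(h,B)$ and to $(h^\top,A)$, obtaining projections $O$ and $O'$. The matrix $h'=O'hO$ satisfies
$$\|h-h'\|\le\|h(I-O)\|+\|(I-O')h\|\le2e\big(n_1(h)+n_2(h)\big).$$
At $h'$, the left side of (B.3) is at most $2\|h\|^2/M^2<\sigma^2/2$. Hence $h'\notin E$.

If $\|h-h'\|\le\frac12$, then $w+h'\in\mathbb B_2$, and so $|\mathcal L(z)-\mathcal L(w)|\le2\varepsilon+\|h-h'\|$. Otherwise $|\mathcal L(z)-\mathcal L(w)|\le\frac52\le5\|h-h'\|$. In both cases,
$$|\mathcal L(z)-\mathcal L(w)|\le2\varepsilon+10e\big(n_1(h)+n_2(h)\big)\le3\varepsilon+\frac{50e^2}\varepsilon\big(n_1(h)^2+n_2(h)^2\big)=:V_w(z).$$

By Lemmas 2 and 3, each $V_w\circ\Phi$ is $(C/\varepsilon)$-Lipschitz and $(Cq/\varepsilon)$-smooth on $\mathcal W$. For all $w,w'\in\mathbb B_1$,
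$$\mathcal L(w)-V_w\circ\Phi\ \le\ \mathcal L\circ\Phi\ \le\ \mathcal L(w')+V_{w'}\circ\Phi .$$
Lemma 4 inserts a $(Cq/\varepsilon)$-smooth function $F$ between the two outer families. Since $V_w(\Phi(w))=3\varepsilon$, we get $|F(w)-\mathcal L(w)|\le3\varepsilon$ on $\mathbb B_1$. Finally, $q\le4\log(e/\sigma)$. ∎

### Corollary 1: Width, depth and context

Unroll the composition and concatenation rules of [1]. Atom $k$ has scale factor $D_k/m_k$ in the modular norm. Here $m_k$ is its fraction of the total mass, and $D_k$ is the product of the sensitivities of the modules composed after it. Lipschitz constants obey the same product and sum rules as sensitivities. So a change in this atom's output is amplified by at most $D_k$ at the network's output.

Move from $w$ to $w+h$ one atom at a time, changing later atoms first. All intermediate weights stay in the ball. When atom $k$ is changed, its inputs depend only on $w$ and the example $x$. Write $a_{k,i}$ for its input at position $i$, divided by $\sqrt{d_{\rm in}}$ if the atom is Linear, so that $|a_{k,i}|\le1$. Write $h_k$ for the scaled change to its weight matrix. Then
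$$|\mathcal L(w+h)-\mathcal L(w)|\le\sum_km_k\,\mathbb E_x\max_{i\le\ell}|h_ka_{k,i}| .$$
The rescaled loss satisfies the same inequality, and in particular it is 1-Lipschitz. For random $h$,
$$\mathbb E_h\max_i|h_ka_{k,i}|\le\Big(\sum_i\mathbb E_h|h_ka_{k,i}|^2\Big)^{1/2}\le\sqrt\ell\,v(h).$$
So the level $\varepsilon/\sqrt\ell$ is tolerated, and Theorem 2 applies. ∎

### Theorem 3: Optimal sharpness of a dataset

**Part (a).** We use only two properties of the error. It is nonnegative, and no output has error below $\frac14$ for two different labels. For square error, the second property holds because distinct targets are at RMS distance $\sqrt2$. For cross-entropy, it holds because $2e^{-1/4}>1$.

Let the model fit $\mathcal D$ with sharpness $\lambda<\infty$, and fix $x\in\mathcal D$. Choose $y$ with another label, and put $h=\tau(y)-\tau(x)\in\mathbb B_2$. Then $\mathcal L_x(h)\ge\frac14$, so
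$$4\lambda\ge\mathcal L_x(h)+\mathcal L_x(-h)-2\mathcal L_x(0)\ge\tfrac1{20}.$$
Thus $\lambda\ge1/80$. Nonnegativity and Taylor's bound give $\|\nabla\mathcal L_x(0)\|_1\le\frac1{10}+\frac\lambda2\le9\lambda$.

Apply (2.1) and Theorem 1(a) to $\mathcal L_x(2\,\cdot)$. For an absolute constant $C_2\ge8$, every random $h\in\mathbb B_2$ with $v(h)\le\sigma\le1$ has
$$\mathbb E\,\mathcal L_x(h)\le\frac1{10}+\frac{C_2\lambda}{\log(e/\sigma)} .$$
Define $\sigma\le1$ by $\log(e/\sigma)=10C_2\lambda$, which makes the right side $\frac15$. Then every random element of
$$E_x=\{h\in\mathbb B_2:\mathcal L_x(h)\ge\tfrac14\}$$
has noise level above $\sigma$. Let $p_x(i)$ be the block masses of the factors from Lemma 1. Each block is a single column, so
$$\sum_ip_x(i)\,|h_i|^2\ge\sigma^2\qquad\text{for all }h\in E_x. \tag{B.4}$$

Now take any $x,y$ with different labels. Form a hybrid sequence $z$ by setting $z_i=y_i$ when $p_x(i)\le p_y(i)$, and $z_i=x_i$ otherwise. The model's output on $z$ has error at least $\frac14$ for one of the two labels. So either $\tau(z)-\tau(x)\in E_x$ or $\tau(z)-\tau(y)\in E_y$. In either case, (B.4) gives
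$$4\sum_{i:\,x_i\ne y_i}\min\big(p_x(i),p_y(i)\big)\ge\sigma^2 .$$
Hence $\operatorname{Adv}(\mathcal D)\le4/\sigma^2$. Together with $\lambda\ge1/80$, this gives $1+\log\operatorname{Adv}(\mathcal D)\le C\lambda$.

**Part (b).** Use orthonormal token embeddings and $\pi=0$. Take optimal distributions $p_x$, put $q=2+\log\operatorname{Adv}(\mathcal D)$, and define
$$n_x(z)=\Big(\sum_ip_x(i)\,|z_i-\tau(x_i)|^q\Big)^{1/q}.$$
This is the Schatten $q$-norm of the block-diagonal matrix with columns $p_x(i)^{1/q}(z_i-\tau(x_i))$. So $n_x$ is 1-Lipschitz, and $n_x^2$ is $4q$-smooth by Lemma 3. If $t(x)\ne t(y)$, Minkowski's inequality with weights $\min(p_x,p_y)$ gives
$$n_x(z)+n_y(z)\ge\sqrt2\,\operatorname{Adv}(\mathcal D)^{-1/q}\ge\sqrt2/e>\tfrac12 .$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[\frac1{16},\infty)$. The bumps $b_x=\psi(n_x^2)$ are $C$-Lipschitz and $Cq$-smooth. They satisfy $b_x(\tau(x))=1$, and $b_x+b_y\le1$ whenever the labels differ.

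For each $s\in\{\pm1\}^{d_{\rm out}}$, apply Lemma 4 to the lower and upper families
$$\{-1\}\cup\{2b_x-1:s_{t(x)}=1\}\qquad\text{and}\qquad\{1\}\cup\{1-2b_y:s_{t(y)}=-1\}.$$
We obtain a $C$-Lipschitz, $Cq$-smooth function $f_s$ with $|f_s|\le1$ and $f_s(\tau(x))=s_{t(x)}$ for all $x\in\mathcal D$. Averaging over uniform $s$, set
$$N(z)=\sqrt{d_{\rm out}}\ \mathbb E_s[f_s(z)\,s].$$
Then $N(\tau(x))=\sqrt{d_{\rm out}}\,\mathbf 1_{t(x)}$, so the loss on $\mathcal D$ is zero.

For any scalars $a_s$, Bessel's inequality gives $|\mathbb E_s[a_ss]|\le\max_s|a_s|$. Apply this to the values of $f_s$, to their directional derivatives, and to differences of those derivatives. In the RMS norm, $N$ is therefore bounded by one and $C$-Lipschitz, and its derivative is $Cq$-Lipschitz. By the product rule, every $\mathcal L_x$ is $Cq$-smooth. ∎

### Proposition 1: Hard attention at logarithmic sharpness

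Put $\beta=8\Delta^{-1}\log\ell$ and $\operatorname{smax}(s)=\beta^{-1}\log\sum_je^{\beta s_j}$. This function is 1-Lipschitz and $\beta$-smooth in the max norm. It exceeds $\max_js_j$ by an amount in $[0,\Delta/8]$. Define a threshold and a clearance by
$$\theta=\operatorname{smax}(s)-\Delta/2,\qquad g=-\operatorname{smax}\big((-|s_j-\theta|)_j\big)\le\min_j|s_j-\theta| .$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,\frac18]$ and one on $[\frac14,\infty)$. The bond returns
$$\chi(g/\Delta)\cdot\operatorname{mean}\{y_j:s_j>\theta\}.$$
The index set is nonempty, because it contains every top score.

Where $g<\Delta/8$, the output vanishes. Where $g>0$, no score equals $\theta$, so the index set is locally constant. There the first two derivatives of $g$ have norms at most $2$ and $5\beta$. These two open regions cover all inputs, and the chain rule gives the stated sensitivity and sharpness.

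Finally, suppose all other scores are at least $\Delta$ below the top. Then exactly the top scores exceed $\theta$, and $\min_j|s_j-\theta|\ge3\Delta/8$. Hence $g\ge\Delta/4$, and the prefactor equals one. ∎
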